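# A Multi-View Method of Moments for Mixtures of Many Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of graphical models describes a population whose groups have different dependence structures. Known learning guarantees for such mixtures need rank conditions, together with small separators in the union of the component graphs. This work removes both requirements for mixtures of $k$ Ising models on $n$ spins, each with bounded parameters and its own unknown graph of bounded degree. Throughout the tree-uniqueness regime, every such mixture can be learned to total variation distance $\varepsilon$ in time $\exp(\mathrm{polylog}(nk/\varepsilon))$, with no assumption on separation or mixing weights. The same holds at every temperature for mixtures of zero-field trees. For general graphs at every temperature, polylogarithmic separation suffices to recover the components. Quasi-polynomial complexity is unavoidable for statistical query algorithms. The estimator uses moments across many small random views of the spins.

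## 1 Introduction

Graphical models describe a high-dimensional distribution through a sparse pattern of direct interactions. When the data come from several subpopulations, each may have its own pattern, and the natural model is a mixture. Such mixtures are usually fitted by EM. A single sparse Ising model can be learned in polynomial time, but mixtures are much less well understood. The union of $k$ sparse graphs can be complete, and overlapping components need not be identifiable.

The basic question is whether an arbitrary mixture can be learned without a cost exponential in $k$. This work answers it affirmatively for bounded-degree Ising models in the tree-uniqueness regime and for bounded-degree zero-field trees. We know of no earlier algorithm for either problem that is subexponential in both $n$ and $k$.

The approach comes from Anandkumar, Hsu, and Kakade (2012), cited below as AHK. They observe that moments across conditionally independent *views* factor over the components. Suitable functions of two views therefore isolate one component, and a third view reveals its parameters. For product distributions, they form the views by splitting the coordinates at random.

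An Ising mixture has no such split, and it need not satisfy their rank condition. However, a few random spins are usually independent given the component *and all the other spins*. We use polylogarithmically many views of polylogarithmic size. Each is a weak filter, and their product isolates a neighborhood of one component. The views are small enough that suitable filters can be found by enumeration.

### 1.1 Related work

**Mixtures of graphical models.** Meilă and Jordan (2000) developed EM for mixtures of trees. The closest earlier guarantee is that of Anandkumar, Hsu, Huang, and Kakade (2012), who apply the AHK decomposition after conditioning on separators in the union graph. They assume rank conditions, and their cost is exponential in the separator size. Single Ising models were learned efficiently by Bresler (2015) and by Klivans and Meka (2017).

**Mixtures of product distributions.** When all the graphs are empty, Feldman, O'Donnell, and Servedio (2008) give time $(n/\varepsilon)^{O(k^3)}$. Chen and Moitra (2019) reduce the exponent of $n$ to $O(k^2)$, and to $O(\log k)$ for subcubes. Those results allow arbitrarily biased coordinates, whereas our external fields are bounded.

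**Covers and density fitting.** Diakonikolas and Kane (2020) learn spherical Gaussian mixtures by first covering the parameters. Tuan and Hiep (2026) combine a cover with local polynomial expansions. Our density estimator follows this plan, using the positive semidefinite models of Marteau-Ferey, Bach, and Rudi (2020); see also arXiv:2612.38154 for Gaussian mixtures. The new part is the cover. In the Gaussian case, Hermite polynomials give unbiased estimates of powers of the parameters, and Ising mixtures offer no such estimates.

**Other techniques.** Reweighting by products of linear forms was used by Barak, Kelner, and Steurer (2015). Enumerating small random samples of an unknown vector follows Lipton, Markakis, and Mehta (2003). Lemma A.1 is in the spirit of the one-sample estimates of Dagan et al. (2021), and Lemma B.1 uses the recursion of Weitz (2006).

### 1.2 Outline

Section 2 explains the filter when independent views are given. Section 3 constructs views for Ising mixtures and states the main result. Section 4 applies it to density estimation and parameter recovery. The proofs for Sections 3 and 4 are in the appendix.

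### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathrm{dist}$ for the corresponding distance to a set. A configuration $x\in\{\pm1\}^n$ is given the extra coordinate $x_0=1$ in inner products with parameters. The configuration $x[S]$ is $x$ with the spins in $S$ set to $+1$.

The letter $C$ denotes a constant that depends only on the bounds $\Delta,\beta,h$ below and may change from line to line. Fix an even integer $A$ that is sufficiently large in terms of these bounds. For $\varepsilon\in(0,1/2)$, set
$$\Lambda=\lceil\ln(Ank/\varepsilon)\rceil,\qquad T=A\Lambda,\qquad \eta=A^{-1/2}.$$
No constant $C$ depends on $A$, but constants in $O(\cdot)$ may. Running times count arithmetic operations.

## 2 Warm-up: isolating a component with many views

Let $x_1,x_2,\dots$ be random vectors that are independent given a hidden label $l$. The label has probability $w_l$, and each vector has conditional mean $\mu_l$. For affine functions $f_1,\dots,f_t$,
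$$\frac{\mathbb E[f_1(x_1)\cdots f_t(x_t)\,x_{t+1}]}{\mathbb E[f_1(x_1)\cdots f_t(x_t)]}
=\frac{\sum_l w_lf_1(\mu_l)\cdots f_t(\mu_l)\,\mu_l}{\sum_l w_lf_1(\mu_l)\cdots f_t(\mu_l)}.\tag{1}$$
If the means are linearly independent, one can take $t=2$ and linear functions that vanish on every mean except $\mu_j$. The ratio is then $\mu_j$. This is the identity behind the eigenvalues of AHK's observable operators.

With more views, linear independence is unnecessary for an outermost component.

**Lemma 2.1.** *Suppose $\|\mu_l\|\le\|\mu_j\|=1$ for all $l$, and let every $f_v(x)$ equal $(1+\langle\mu_j,x\rangle)/2$. For any $a>0$, the ratio (1) is within $a+2e^{-ta^2/4}/w_j$ of $\mu_j$.*

*Proof.* We have $f_v(\mu_j)=1$ and $0\le f_v(\mu_l)\le1-\|\mu_l-\mu_j\|^2/4$. So the means farther than $a$ from $\mu_j$ have relative weight at most $e^{-ta^2/4}/w_j$. ∎

This filter depends on the unknown $\mu_j$. However, each inner product can be approximated on a few sampled coordinates, and the values of $\mu_j$ there can be guessed. The general method does this while accounting for dependence between views and for components of very small weight.

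## 3 A method of moments for Ising mixtures

### 3.1 General setting

A parameter $\theta$ consists of fields $\theta_{i0}$ and symmetric couplings $\theta_{ia}$, for $i,a\in[n]$, with $\theta_{ii}=0$. It defines
$$P_\theta(x)\propto e^{H_\theta(x)},\qquad H_\theta(x)=\sum_i\theta_{i0}x_i+\sum_{1\le i<a}\theta_{ia}x_ix_a.$$
Write $\theta_i=(\theta_{i0},\dots,\theta_{in})$ for the $i$-th row. The conditional mean of $x_i$ given the other spins is
$$m_\theta(x)_i=\tanh\langle\theta_i,x\rangle.$$

Let $\Theta$ be the set of parameters whose graph of nonzero couplings has degree at most $\Delta$, whose couplings are at most $\beta$ in absolute value, and whose fields are at most $h$ in absolute value. The constants $\Delta,\beta,h$ are known and arbitrary.

**Condition 3.1 (Bounded components).** The samples are independent draws from $P=\sum_{l=1}^kw_lP_l$, where $P_l=P_{\theta^l}$ and $\theta^l\in\Theta$.

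The graphs are unknown and may be unrelated. Zero weights are allowed, so $k$ is only an upper bound on the number of components.

Let $\Theta_0\subset\Theta$ consist of the parameters with entries in $n^{-1}\mathbb Z$. Let $\mathcal R_i$ be the set of their $i$-th rows, so $|\mathcal R_i|\le e^{C\Lambda}$. Rounding toward zero moves any $\theta\in\Theta$ into $\Theta_0$, by a distance of at most $C$.

### 3.2 Observable moments

The algorithm maintains a list $\mathcal L\subset\Theta_0$ of *centers*. It assigns samples softly to centers through
$$L_c(x)=\|x-m_c(x)\|^2,\qquad G_c(x)=\frac{\exp(-L_c(x)/T^9)}{\sum_{c'\in\mathcal L}\exp(-L_{c'}(x)/T^9)}.$$

Fix $c\in\mathcal L$, an integer $D$ with $T^9<D\le3n$, and $t\in\{T,2T,\dots,T^2\}$. A *view* is a list of $T^6$ triples $(i,\vartheta,q)$. Here $i\in[n]$, $\vartheta\in\mathcal R_i$, and $q\in(0,1]$ is a ratio of positive integers that are at most $e^{3\Lambda}$.

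Put $g_{i\vartheta}(x)=\tanh\langle\vartheta,x\rangle-m_c(x)_i$. The statistic of a view is
$$Y(x)=\frac{2\operatorname{avg}\big[q^{-1}g_{i\vartheta}(x)\,(x_i-m_c(x)_i)\big]}{D^2+\operatorname{avg}\big[q^{-1}g_{i\vartheta}(x)^2\big]},$$
where both averages run over its triples.

A *group* consists of $t+T$ views. Let $S$ be the set of sites occurring in it. Its filter is
$$W(x)=\prod_{v=1}^tY_v(x)\prod_{v=t+1}^{t+T}\frac{1+Y_v(x)}2.$$
One further spin plays the role of the last view in (1). For $i\in[n]$, $\vartheta\in\mathcal R_i$, and $a\in\{0,\dots,n\}\setminus\{i\}$, define
$$U(i,\vartheta,a)=\mathbb E_P\big[G_c(x[S\cup\{i\}])\,W(x)\,(x_i-\tanh\langle\vartheta,x\rangle)\,x_a\big].\tag{2}$$
The spins in the views are hidden from $G_c$ so that the assignment to centers does not make them dependent.

A *design* consists of $c,D,t$ and $T$ groups. It contains at most $2T^9$ triples, each with at most $e^{C\Lambda}$ possible values.

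### 3.3 Main result: estimation procedure and covering guarantee

> **Algorithm A.** Start with $\mathcal L=\{0\}$. Repeat the following $kT$ times, and return $\mathcal L$.
>
> 1. Draw $\lceil e^{T^4}\rceil$ fresh samples. Estimate every moment (2), for every group of every design, by its empirical average. Within a design, let $\hat U(i,\vartheta,a)$ be the median over its groups.
> 2. For each design and each $i$, choose $\hat\vartheta_i\in\mathcal R_i$ minimizing $\max_a|\hat U(i,\vartheta,a)|$. Combine these rows into a candidate in $\Theta_0$: of the two proposed values for a coupling, keep one of smaller absolute value. Let $\mathcal C$ consist of $\mathcal L$ and all the candidates.
> 3. Draw $\lceil e^{2T^3}\rceil$ fresh samples. For each sample $x$, add to $\mathcal L$ a minimizer of $L_c(x)$ over $c\in\mathcal C$.

Throughout the algorithm, $|\mathcal L|\le e^{3T^3}$ and $|\mathcal C|\le e^{T^{10}}$.

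**Theorem 3.1.** *Assume Condition 3.1. Algorithm A runs in time $\exp(O(\Lambda^{10}))$. With probability at least $1-e^{-\Lambda}$, its output satisfies*
$$\mathrm{dist}(\theta^l,\mathcal L)\le CT^9\qquad\text{for every } l\text{ with }w_l\ge e^{-4\Lambda}.$$

The radius is polylogarithmic, while the diameter of $\Theta$ is of order $\sqrt n$. The theorem holds at every temperature.

## 4 Applications

### 4.1 Density estimation

**Condition 4.1.** One of the following is known to hold.

- (a) *Tree uniqueness:* $(\Delta-1)\tanh\beta<1$.
- (b) *Zero-field trees:* every component has zero fields, and its graph is a forest.

Put $\zeta=e^{-3\Lambda}$. In case (a), any conditional single-spin marginal of $P_c$, $c\in\Theta$, can be computed to error $\xi$ in deterministic time $\mathrm{poly}(n/\xi)$ (Weitz, 2006; Zhang, Liang, and Bai, 2011). These marginals are bounded away from zero. The chain rule therefore gives a distribution $\tilde P_c$ with $|\tilde P_c/P_c-1|\le\zeta$ that can be sampled and evaluated in time $\mathrm{poly}(n/\zeta)$. If $c$ is a forest, take $\tilde P_c=P_c$.

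Let $d=\lceil CT^{18}\rceil$ for a sufficiently large $C$. Let $\phi(x)$ be the vector of multilinear monomials of degree at most $2d$.

> **Algorithm B.**
>
> 1. Run Algorithm A. In case (b), set the fields of each center $c$ to zero and keep only a maximum spanning forest for the weights $c_{ia}^2$.
> 2. For matrices $M_c\succeq0$ with $\sum_c\operatorname{tr}M_c\le e^{2d\Lambda}$, define
> $$g_M(x)=\zeta2^{-n}+\sum_{c\in\mathcal L}\tilde P_c(x)\,\phi(x)^\top M_c\,\phi(x).$$
> 3. By simulation, compute $\hat\Sigma_c$ within $\zeta e^{-2d\Lambda}$ of $\mathbb E_{\tilde P_c}[\phi\phi^\top]$ in operator norm.
> 4. On $\exp(O(\Lambda^{19}))$ fresh samples, maximize the average of $\ln g_M$ to accuracy $\zeta$, subject also to $\sum_c\operatorname{tr}(M_c\hat\Sigma_c)\le1$. Return $\hat P\propto g_M$.

**Theorem 4.1.** *Assume Conditions 3.1 and 4.1. Algorithm B uses $\exp(O(\log^{19}(nk/\varepsilon)))$ samples and time. With probability at least $1-\varepsilon$, it returns $\hat P$ with $d_{\rm TV}(P,\hat P)\le\varepsilon$. One can sample from $\hat P$ within the same expected time.*

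**On the dependence on $k$.** The standard parity construction shows that polynomial complexity is impossible for statistical query algorithms, even with empty graphs (compare Chen and Moitra, 2019). Let $h>0$, and take a set $S$ of size $s=1+\lfloor\log_2k\rfloor\le\sqrt n$. Mix uniformly over all fields that vanish off $S$ and equal $\pm h$ on $S$, with an even number of minus signs. The result is
$$2^{-n}\Big(1+(\tanh h)^s\prod_{i\in S}x_i\Big).$$
Learning it to a suitable accuracy $k^{-O(1)}$ identifies $S$. By Parseval's identity, a query bounded by one deviates from its uniform expectation by more than $\tau$ for at most $\tau^{-2}$ sets $S$. Hence the number of queries or the inverse tolerance is $n^{\Omega(\log k)}$.

**On what remains open.** The exponent 19 is not optimized, and the algorithm is not practical. Theorem 4.1 does not cover general graphs beyond tree uniqueness. There, even sampling from one given model is intractable unless $\mathrm{NP}=\mathrm{RP}$ (Sly and Sun, 2014).

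### 4.2 Parameter recovery at every temperature

**Theorem 4.2.** *Assume Condition 3.1. Suppose $w_l\ge\varepsilon$ for all $l$, and $\|\theta^j-\theta^l\|\ge CT^9$ for all $j\ne l$, with $C$ sufficiently large. Then all weights and couplings can be recovered to additive error $\varepsilon$, up to relabeling, in time $\exp(O(\Lambda^{10}))$ and with probability at least $1-\varepsilon$.*

For example, it is enough that any two component graphs differ in $O(\log^{18}(nk/\varepsilon))$ edges of constant strength. If every nonzero coupling exceeds $2\varepsilon$ in absolute value, thresholding recovers all the graphs.

## Appendix A. Analysis of Algorithm A

We show that each round either finds the cover already complete or halves the distance from some component to $\mathcal L$.

Two elementary facts are used repeatedly. First, flipping one spin changes $P_\theta(x)$ by a factor of at most $C$, and changes $L_c(x)$ by at most $C$. Second, any two admissible rows satisfy
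$$|\langle\vartheta-\vartheta',x\rangle|/C\le|\tanh\langle\vartheta,x\rangle-\tanh\langle\vartheta',x\rangle|\le C\|\vartheta-\vartheta'\|.\tag{3}$$

### A.1 Tests from one sample

**Lemma A.1.** *Let $\theta,c\in\Theta$, $u\ge1$, and $x\sim P_\theta$. With probability at least $1-Ce^{-u}$,*
$$\|\theta-c\|^2\le C\big(\|m_\theta(x)-m_c(x)\|^2+u\big).\tag{4}$$
*For finite $\mathcal F\subset\Theta$, with probability at least $1-C|\mathcal F|e^{-u}$, every $c\in\mathcal F$ satisfies*
$$\|\theta-c\|^2\le C\Big(\mathrm{dist}(\theta,\mathcal F)^2+u+L_c(x)-\min_{c'\in\mathcal F}L_{c'}(x)\Big).\tag{5}$$

*Proof.* Put $\delta=m_\theta(x)-m_c(x)$. Its $i$-th entry depends only on the neighborhood $N_i$ of $i$ in the union of the two graphs. Each $N_i$ meets at most $4\Delta^2$ others. Greedy coloring gives a set $I$ with disjoint neighborhoods and
$$\sum_{i\in I}\|\theta_i-c_i\|^2\ge\|\theta-c\|^2/C.$$

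Reveal these neighborhoods in turn. Each pattern on $N_i$ has conditional probability at least $1/C$. By (3), the conditional mean of $\delta_i^2$ is therefore at least $\|\theta_i-c_i\|^2/C$. Since $e^{-z}\le1-z/5$ on $[0,4]$, we get $\mathbb Ee^{-\|\delta\|^2}\le e^{-\|\theta-c\|^2/C}$. Markov's inequality gives (4).

Next,
$$L_c(x)-L_\theta(x)=\|\delta\|^2+2\langle\delta,x-m_\theta(x)\rangle.$$
Split the union graph into $2\Delta+1$ independent sets. Given the spins outside one such set, its terms in the inner product are independent and centered. Hoeffding's inequality bounds the whole inner product by $C\|\theta-c\|\sqrt u$, except with probability $Ce^{-u}$. Together with (3) and (4), this gives
$$\|\theta-c\|^2/C-Cu\le L_c(x)-L_\theta(x)\le C\|\theta-c\|^2+Cu.$$
Take a union bound over $\mathcal F$, and compare $c$ with the member nearest to $\theta$, to get (5). ∎

### A.2 Choice of a target

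Fix the list at the start of a round. Define a probability measure on triples $(c,l,x)$, and two functions of the triple, by
$$\nu(c,l,x)=w_lP_l(x)G_c(x),\qquad \delta=m_{\theta^l}(x)-m_c(x),\qquad r=\max\{T^9,\lceil\|\delta\|\rceil\}.$$
Since $\|\delta\|\le2\sqrt n$, there are at most $e^\Lambda$ possible pairs $(l,r)$. Any two values of $r$ have ratio at most $e^\Lambda$.

Let $M(l,r)$ be the mass of a pair. For each $t$, let $(j_t,D_t)$ maximize $M(l,r)r^t$. By telescoping, some $t\in\{T,2T,\dots,T^2\}$ has $D_{t+T}\le e^{\Lambda/T}D_t$. Fix this $t$ and write
$$j=j_t,\qquad D=D_t,\qquad M_*=M(j,D),\qquad\rho=r/D.$$
Comparison with the heaviest pair gives $w_j\ge M_*\ge e^{-\Lambda(t+1)}\ge e^{-T^3}$.

Maximality at $t$ gives $M(l,r)\rho^t\le M_*$. Maximality at $t+T$ and then at $t$ gives
$$M(l,r)\rho^{t+T}\le M_*(D_{t+T}/D)^T\le e^\Lambda M_*.$$
Summing over pairs,
$$\int\rho^t\max(1,\rho)^T\,d\nu\le e^{2\Lambda}M_*.\tag{6}$$

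**Lemma A.2.** *If $D=T^9$, the conclusion of Theorem 3.1 holds for $\mathcal L$.*

*Proof.* By (6), $\nu(r\ge2D)\le e^{2\Lambda}2^{-T}\le e^{-5\Lambda}$. Condition $\nu$ on a label $l$ with $w_l\ge e^{-4\Lambda}$. With positive probability, $r<2D$ and (4) holds for every center with $u=T^4$. At such a triple, $\|\theta^l-c\|\le CT^9$. ∎

Assume through Section A.5 that $D>T^9$. Let $\nu_c$ be the restriction of $\nu$ to the center $c$.

**Lemma A.3.** *There is a center $c$ for which $Z_0=\nu_c(l=j,\ r=D)$ satisfies*
$$Z_0\ge e^{-5T^3},\qquad\int\rho^t\max(1,\rho)^T\,d\nu_c\le e^{3\Lambda}Z_0.\tag{7}$$
*Moreover, $D/C\le\|\theta^j-c\|\le CD$ and $D\le C\,\mathrm{dist}(\theta^j,\mathcal L)$.*

*Proof.* The masses $\nu_c(l=j,r=D)$ sum over $c$ to $M_*$. By (6), the quantities
$$\frac{M_*}{2|\mathcal L|}+\frac{e^{-2\Lambda}}2\int\rho^t\max(1,\rho)^T\,d\nu_c$$
sum to at most $M_*$. For some $c$, the mass is at least this quantity. This gives (7).

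Consider the configurations at which $G_c(x)<e^{-6T^3}$, or at which (4) or (5) fails for $\theta^j$ with $\mathcal F=\mathcal L$ and $u=T^4$. They contribute less than $e^{-5T^3}$ to $Z_0$. Hence some $x$ satisfies both inequalities and has
$$D-1<\|\delta\|\le D,\qquad L_c(x)-\min_{c'\in\mathcal L}L_{c'}(x)\le6T^{12}.$$
Now (3) and (4) give $D/C\le\|\theta^j-c\|\le CD$. Then (5) gives $D^2\le C\,\mathrm{dist}(\theta^j,\mathcal L)^2+CT^{12}$. The last term can be absorbed because $D^2>T^{18}$. ∎

### A.3 The ideal filter

Fix this center $c$. Let $\bar\theta\in\Theta_0$ be the rounding of $\theta^j$, and put $\bar\delta=m_{\bar\theta}(x)-m_c(x)$. Then $0<\|\bar\theta-c\|\le CD$, and $\|\bar\delta\|\le CD$ for every $x$. Define
$$y=\frac{2\langle\bar\delta,\delta\rangle}{D^2+\|\bar\delta\|^2}.$$
We have $|y|\le\rho$, and
$$\|\delta-\bar\delta\|^2=\|\delta\|^2-D^2+(1-y)(D^2+\|\bar\delta\|^2).\tag{8}$$

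The ideal filter and an upper envelope for it are
$$p=y^t\Big(\frac{1+y}2\Big)^T,\qquad\bar p=(|y|+\kappa\rho)^t\Big(\frac{|1+y|+\kappa\rho}2\Big)^T.$$
Here $\kappa=C_0T^{-3}$, where $C_0$ is fixed in Lemma A.5 and does not depend on $A$. Since $t$ and $T$ are even, $p\ge0$. Put
$$Z=\int p\,d\nu_c,\qquad\omega_l=\sum_x\nu(c,l,x)\,\bar p.$$

When $l=j$ and $r=D$, we have $\|\delta-\bar\delta\|\le C$. Then (8) gives $1-y\le C/D$, so $p\ge1/2$. Hence $Z\ge Z_0/2$.

**Lemma A.4.** *The following hold.*

1. $\int(\bar p-p)\,d\nu_c\le\eta Z$.
2. $\sum_l\omega_l\|\theta^l-\bar\theta\|^2\le C\eta D^2Z$.
3. *Every pattern on at most $2\Delta$ spins has mass at least $Z/C$ under $p\,d\nu_c$.*

*Proof.* Let $\mathcal G=\{\rho\le1+\eta,\ y\ge1-\eta\}$. Outside $\mathcal G$,
$$\frac{|1+y|+\kappa\rho}2\le(1-\eta/5)\max(1,\rho).$$
Indeed, if $\rho>1+\eta$, use $|1+y|\le1+\rho$. Otherwise $-1-\eta\le y<1-\eta$, so $|1+y|\le2-\eta$. Also $(|y|+\kappa\rho)^t\le2\rho^t$ everywhere. By (7),
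$$\int_{\mathcal G^c}\bar p\,d\nu_c\le2e^{3\Lambda-\eta T/5}Z_0\le e^{-2\Lambda}Z.\tag{9}$$
On $\mathcal G$ we have $\bar p\le(1+C\kappa)^{t+T}p\le(1+C/T)p$. This proves the first claim.

On $\mathcal G$, identity (8) gives $\|m_{\theta^l}(x)-m_{\bar\theta}(x)\|^2\le C\eta D^2$. Call $l$ *far* if $\|\theta^l-\bar\theta\|^2>C_1\eta D^2$, where $C_1$ is a sufficiently large constant. For far $l$, membership in $\mathcal G$ violates (4) with $u=T^4$. So the far part of $\mathcal G$ has $\nu_c$-mass at most $Ce^{-T^4}$, and $\bar p\le e^{2T^2}$ there.

Together with (9), this shows that the far labels have total $\omega$-weight at most $2e^{-2\Lambda}Z$. Their squared distances are at most $Cn$, and $\sum_l\omega_l\le2Z$. The second claim follows.

By (9), $\mathcal G$ has mass at least $Z/2$ under $p\,d\nu_c$. Overwrite each configuration in $\mathcal G$ with the given pattern. This map is at most $2^{2\Delta}$-to-one. It changes $P_l$ and $G_c$ by bounded factors. It changes $y$ by at most $C/D^2$, and hence $p$ by a factor of at most two. This proves the third claim. ∎

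### A.4 Accuracy of random views

Let $q_i=\|\bar\theta_i-c_i\|^2/\|\bar\theta-c\|^2$. Each nonzero $q_i$ is a ratio of integers at most $Cn^3\le e^{3\Lambda}$. Form a random group by drawing all its sites independently from $q$ and using the triples $(i,\bar\theta_i,q_i)$.

Write $\mathbf E$ for expectation over this draw and $\mathbb E_l$ for expectation over $x\sim P_l$. Fix a site $i_0$, and put $\tilde G(x)=G_c(x[S\cup\{i_0\}])$. Since $|S|\le2T^8$,
$$|\tilde G/G_c-1|\le C/T\le1.\tag{10}$$

The next lemma replaces the exact factorization used in (1).

**Lemma A.5.** *Let $\psi$ be a fixed function of at most $2\Delta+1$ spins with $|\psi|\le1$. For every $l$,*
$$\mathbf E\,\big|\mathbb E_l[\tilde GW\psi]-\mathbb E_l[G_c\,p\,\psi]\big|\le\mathbb E_l\big[G_c\,\big(2(\bar p-p)+Cp/T\big)\big].$$

*Proof.* Split
$$x_i-m_c(x)_i=\delta_i+(x_i-m_{\theta^l}(x)_i)$$
in the numerator of each view, and write $Y_v=Y_v^0+N_v$ accordingly. Let $\xi_v=0$ for $v\le t$ and $\xi_v=1$ otherwise. Then
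$$W=2^{-T}\sum_{K\subseteq[t+T]}\ \prod_{v\in K}N_v\prod_{v\notin K}(\xi_v+Y_v^0).\tag{11}$$

*The term $K=\emptyset$.* Fix $x$, and write $Y_v^0=2\alpha/(D^2+\gamma)$. Here $\alpha$ and $\gamma\ge0$ are unbiased estimates of $\langle\bar\delta,\delta\rangle$ and $\|\bar\delta\|^2$. Since $\bar\delta_i^2\le Cq_iD^2$, their variances are at most $CD^2\|\delta\|^2/T^6$ and $CD^4/T^6$. The identity
$$Y_v^0-y=\frac{2(\alpha-\mathbf E\alpha)-y(\gamma-\mathbf E\gamma)}{D^2+\gamma}$$
gives $\mathbf E|Y_v^0-y|\le e_1:=C\rho T^{-3}$. The views are drawn independently. Hence the term $K=\emptyset$ differs from $p$, in expected absolute value, by at most
$$2^{-T}\Big(\prod_v(|\xi_v+y|+e_1)-\prod_v|\xi_v+y|\Big).\tag{12}$$

*The terms $K\ne\emptyset$.* Each $N_v$ is an average over the positions in its view. So $\prod_{v\in K}N_v$ is an average over ways to *mark* one position in each view of $K$. Fix the marked positions. A marked site $i$ contributes a factor of size at most $z_i/q_i$, where
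$$z_i=C\|\bar\theta_i-c_i\|/D^2,\qquad\|z\|\le C/D.$$

Call two sites *close* if they are equal, or adjacent in the union of the graphs of $\theta^l$, $\bar\theta$, and $c$. Let $B$ contain the sites on which $\psi$ depends and all sites close to an unmarked sampled site. Then $|B|\le CT^8$.

Suppose a marked site $i$ lies outside $B$ and is not close to the site at any other marked position. Then $x_i$ enters the integrand only through the factor $x_i-m_{\theta^l}(x)_i$. In particular, neither $\tilde G$ nor any denominator depends on it. The $\mathbb E_l$-expectation of the term is therefore zero.

We bound the remaining terms in absolute value. Condition on the unmarked sites. Averaging over the marked sites $(i_v)_{v\in K}$ cancels the factors $1/q_{i_v}$. What remains is the sum of $\prod_vz_{i_v}$ over tuples in which each site lies in $B$ or is close to another.

To bound this sum, let each $v$ point either to $B$ or to such another position. There are at most $(2T^2)^{|K|}$ choices of pointers. For each choice, take a spanning forest of the resulting graph on $K\cup\{B\}$. No vertex of $K$ is isolated. Sum out leaves other than $B$, one at a time:

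- A leaf attached to $B$ costs at most $\sqrt{|B|}\,\|z\|$.
- A leaf attached to another position costs at most $C\|z\|$.
- In a tree not containing $B$, stop at the last edge. It costs $\sum_{i,i'\text{ close}}z_iz_{i'}\le C\|z\|^2$.

The sum is thus at most $e_2^{|K|}$, where $e_2=CT^6/D$. Since $\rho\ge T^9/D$, we have $e_2\le C\rho T^{-3}$.

Now average over the unmarked sites and use (10). The contribution of $K$ to the left side of the lemma is at most
$$2^{-T}\,\mathbb E_l\Big[2G_c\,e_2^{|K|}\prod_{v\notin K}(|\xi_v+y|+e_1)\Big].$$

Choose $C_0$ so that $e_1+e_2\le\kappa\rho$. Summing over $K\ne\emptyset$ and including (12) gives at most $\mathbb E_l[2G_c(\bar p-p)]$. Finally, replacing $\tilde Gp$ by $G_cp$ costs at most $CG_cp/T$, by (10). ∎

### A.5 Reading off the parameters

**Lemma A.6.** *Suppose every empirical moment in Step 1 has error at most $e^{-7T^3}$. Then some candidate $\hat\theta$ satisfies $\|\hat\theta-\theta^j\|^2\le C\eta D^2$.*

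*Proof.* Put $b_i=Z^{-1}\sum_l\omega_l\|\theta_i^l-\bar\theta_i\|$. Cauchy–Schwarz and Lemma A.4 give
$$\sum_ib_i^2\le C\eta D^2.\tag{13}$$

Fix $(i,\vartheta,a)$ and take $i_0=i$. Define
$$\psi_l=(m_{\theta^l}(x)_i-\tanh\langle\vartheta,x\rangle)\,x_a,\qquad U'=\sum_lw_l\,\mathbb E_l[\tilde GW\psi_l],$$
$$V=\int(m_{\bar\theta}(x)_i-\tanh\langle\vartheta,x\rangle)\,x_a\,p\,d\nu_c.$$
By (3), $|\psi_l|\le C\|\theta_i^l-\bar\theta_i\|+C\|\vartheta-\bar\theta_i\|$.

Multiplied by $w_l$, the right side of Lemma A.5 is at most $2\omega_l$. By Lemma A.4, these products sum to at most $3\eta Z$. Also, $|\int\psi_l\,p\,d\nu_c-V|\le CZb_i$. Hence
$$\mathbf E|U'-V|\le CZ\big(b_i+\eta\|\vartheta-\bar\theta_i\|\big).\tag{14}$$

Draw $T$ independent groups. By Markov's and Hoeffding's inequalities, the median of their values $U'$ is within four times the bound (14) of $V$, except with probability $e^{-T/8}$. There are at most $e^{C\Lambda}$ triples $(i,\vartheta,a)$. So some design has this property for all of them. Fix it.

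Call $i$ *exceptional* if it occurs in the design, or is adjacent to a site that does in the graph of $\bar\theta$ or $c$. There are at most $CT^9$ such sites. For any other $i$, neither $W$ nor $\tilde G$ depends on $x_i$. Averaging over $x_i$ then gives $U=U'$ in every group. Since $e^{-7T^3}\le Z/n$,
$$|\hat U-V|\le CZ\big(b_i+1/n+\eta\|\vartheta-\bar\theta_i\|\big).\tag{15}$$

At $\vartheta=\bar\theta_i$ we have $V=0$. For general $\vartheta$, monotonicity of $\tanh$, inequality (3), and the third claim of Lemma A.4 give
$$\sum_a(\bar\theta_i-\vartheta)_aV(i,\vartheta,a)\ge\frac1C\int\langle\bar\theta_i-\vartheta,x\rangle^2\,p\,d\nu_c\ge\frac ZC\|\bar\theta_i-\vartheta\|^2.$$
The difference of the rows has at most $2\Delta+1$ nonzero entries, so $\max_a|V|\ge Z\|\bar\theta_i-\vartheta\|/C$.

Compare the minimizer $\hat\vartheta_i$ with $\bar\theta_i$ using (15), and absorb the term containing $\eta$. This yields
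$$\|\hat\vartheta_i-\bar\theta_i\|\le C(b_i+1/n).$$
Each exceptional row has error at most $C$. Symmetrization at most doubles the total squared error, and it preserves the degree bound. By (13), the candidate's squared distance from $\theta^j$ is at most $C(\eta D^2+T^9)\le C\eta D^2$. ∎

### A.6 Proof of Theorem 3.1

Every view has $|Y|\le e^{3\Lambda}$, so $|W|\le e^{T^3}$. Hoeffding's inequality and a union bound give the accuracy required in Lemma A.6, except with probability $e^{-2T}$.

Consider a round with $D>T^9$. Since $w_j\ge e^{-T^3}$, Step 3 draws a sample from $P_j$, except with probability $e^{-2T}$. Apply (5) to the first such sample, with $\mathcal F=\mathcal C$ and $u=2T^{10}$. By Lemmas A.6 and A.3, the center $c'$ that it selects satisfies
$$\|\theta^j-c'\|^2\le C(\eta D^2+T^{10})\le\tfrac14\,\mathrm{dist}(\theta^j,\mathcal L)^2.$$
Thus, except with probability $e^{-T}$, the round halves a distance that was at least $D/C\ge1$.

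Distances start at most $C\sqrt n$ and never increase, so each can be halved in this way fewer than $T$ times. Except with probability $kTe^{-T}\le e^{-\Lambda}$, some round therefore has $D=T^9$. Lemma A.2 applies to that round, and later rounds only enlarge the list. The running time follows from the number of designs. ∎

## Appendix B. Proofs from Section 4

### B.1 Likelihood ratios near a center

**Lemma B.1.** *Let $\theta,c\in\Theta$. Suppose that $(\Delta-1)\tanh\beta<1$, or that both parameters are zero-field forests. Then $f=\ln(P_\theta/P_c)$ satisfies*
$$\mathbb E_{P_c}e^{2|f|}\le2e^{C\|\theta-c\|^2}.$$

*Proof in the uniqueness regime.* Let $\alpha=\tanh\beta$. Let $\Gamma_{ia}$ be the sum of $\alpha^{\text{length}}$ over self-avoiding paths from $i$ to $a$ in the graph of $c$, including paths of length zero. This matrix is symmetric, and its row sums are at most $1+\Delta\alpha/(1-(\Delta-1)\alpha)\le C$.

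Suppose that flipping spin $a$ changes a function $g$ by at most $\lambda_a$. We claim that on any induced subgraph, with arbitrary real fields,
$$\big|\mathbb E[g\mid x_i=1]-\mathbb E[g\mid x_i=-1]\big|\le(\Gamma\lambda)_i,\tag{16}$$
where $\Gamma$ counts only the paths in that subgraph.

The proof is by induction on the number of vertices. Replacing $g(x)$ by $g(x[\{i\}])$ costs at most $\lambda_i$. The two conditional laws are Ising models without vertex $i$, and they differ only in the fields at its neighbors.

Change these fields one at a time. At a neighbor $b$, the change moves $\Pr[x_b=1]$ by at most $\alpha$ and leaves the law given $x_b$ unchanged. It therefore moves the expectation by at most $\alpha$ times the bound (16) for $b$ in the smaller graph. Summing over $b$ proves the claim.

Now take $g=H_\theta-H_c$, so that $\|\lambda\|\le C\|\theta-c\|$. Reveal the spins in order under $P_c$. By (16), the $i$-th increment of the Doob martingale of $g$ lies in an interval of length $(\Gamma\lambda)_i$. Hoeffding's lemma gives
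$$\mathbb E e^{s(g-\mathbb Eg)}\le e^{Cs^2\|\theta-c\|^2}\qquad(s\in\mathbb R).\tag{17}$$
Finally, $f=(g-\mathbb Eg)-\ln\mathbb Ee^{g-\mathbb Eg}$, and the subtracted constant lies in $[0,C\|\theta-c\|^2]$. Apply (17) with $s=\pm2$.

*Proof for forests.* Let $\theta'$ agree with $\theta$ on the edges common to the two forests and vanish elsewhere. It is within $\|\theta-c\|$ of both $\theta$ and $c$.

Under $P_{\theta'}$, the products $x_ix_a$ along the forest of $\theta$ are independent. So are the products along the forest of $c$. Hence (17) holds under $P_{\theta'}$ for both $H_\theta-H_{\theta'}$ and $H_c-H_{\theta'}$.

As above, $f_1=\ln(P_\theta/P_{\theta'})$ and $f_2=\ln(P_c/P_{\theta'})$ then satisfy
$$\mathbb E_{P_{\theta'}}e^{sf_b}\le e^{C\|\theta-c\|^2}\qquad(|s|\le6,\ b=1,2).$$
Apply Cauchy–Schwarz to $\mathbb E_{P_c}e^{\pm2f}=\mathbb E_{P_{\theta'}}e^{f_2\pm2(f_1-f_2)}$. ∎

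### B.2 Proof of Theorem 4.1

**Approximation.** Assume the conclusion of Theorem 3.1. In case (b), Step 1 replaces each center by a nearest zero-field forest, which at most doubles its distance to any component.

Let $w_l\ge e^{-4\Lambda}$, and let $c$ be a center within $CT^9$ of $\theta^l$. The function $f=\ln(P_l/P_c)$ is a quadratic polynomial whose coefficients have absolute sum at most $Cn$. Put
$$\pi_l=\sum_{s=0}^d\frac{(f/2)^s}{s!}.$$
Its degree is at most $2d$, and its coefficient vector has norm at most $e^{d\Lambda}$. Since $|\pi_l-e^{f/2}|\le2^{-d}e^{|f|}$, Lemma B.1 gives
$$\mathbb E_{P_c}(\pi_l-e^{f/2})^2\le2\cdot4^{-d}e^{CT^{18}}\le\zeta^2.$$
By Cauchy–Schwarz, $\|P_c\pi_l^2-P_l\|_1\le3\zeta$. Replacing $P_c$ by $\tilde P_c$ adds at most $2\zeta$. The components of weight below $e^{-4\Lambda}$ have total weight at most $\zeta$.

Identify each $\pi_l$ with its coefficient vector. Let $M_c^*=(1-C\zeta)\sum_lw_l\pi_l\pi_l^\top$, where the sum is over the components assigned to $c$. Then $M^*$ is feasible, and $\|g_{M^*}-P\|_1\le C\zeta$.

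For $a>b>0$ we have $a\ln(a/b)\le(a-b)(1+\ln(a/b))$. Since $g_{M^*}\ge\zeta2^{-n}$, it follows that
$$\mathbb E_P\ln(P/g_{M^*})\le C\zeta(n+\Lambda).\tag{18}$$

**Estimation.** The number of variables and the diameter of the feasible set are both $\exp(O(\Lambda^{19}))$. Step 3 achieves its accuracy within this time, except with probability $e^{-\Lambda}$. Every feasible $g_M$ then has total mass at most $1+2\zeta$.

Thus $\ln g_M(x)\in[-n-3\Lambda,1]$. As a function of $M$, it has Lipschitz constant at most $2^n\exp(O(\Lambda^{19}))$. A net and Hoeffding's inequality show that $\exp(O(\Lambda^{19}))$ samples estimate $\mathbb E_P\ln g_M$ to error $\zeta$, uniformly in $M$, except with probability $e^{-\Lambda}$.

By (18), and because normalization costs at most $2\zeta$,
$$\mathrm{KL}(P\,\|\,\hat P)\le C\zeta(n+\Lambda)\le\varepsilon^2.$$
Pinsker's inequality gives the total variation bound. The total failure probability is at most $3e^{-\Lambda}\le\varepsilon$.

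**Computation.** Step 4 maximizes a concave function over a bounded semidefinite region. The ellipsoid method solves it in time polynomial in the number of variables, $n$, and $d\Lambda$.

To sample from $\hat P$, use rejection sampling from the equal mixture of the $\tilde P_c$ and the uniform distribution. The function $g_M$ is at most $\exp(O(\Lambda^{19}))$ times this proposal, and its mass is at least $\zeta$. This gives the stated expected time. ∎

### B.3 Proof of Theorem 4.2

Run Algorithm A, and draw $\lceil e^T\rceil$ further samples. Assign each to a center minimizing $L_c(x)$. By Theorem 3.1 and (5) with $u=T^4$, every assigned center is within $C_2T^9$ of the parameter that generated its sample, except with probability $2e^{-\Lambda}$.

Join two samples when their centers are within $2C_2T^9$. If the components are separated by more than $4C_2T^9$, this recovers the partition by component exactly. The cluster sizes estimate the weights.

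The algorithm of Klivans and Meka (2017) estimates every coupling of a single model in $\Theta$ to error $\varepsilon$, with failure probability $\varepsilon/(4k)$, using $\mathrm{poly}(nk/\varepsilon)$ samples and time. Except with probability $e^{-\Lambda}$, every cluster contains that many samples. Applying their algorithm to each cluster completes the proof. ∎
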